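# Finding all regular roots of instrumental variable quantile regression in polynomial time, with an application to distributed systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrumental variable quantile regression is defined by moment equations that have no convex loss behind them. Newton-type methods, including distributed ones, are efficient once they start near the true coefficient, but the general methods for finding such a start take exponential time in the number $p$ of endogenous regressors. We show that the search can be done in polynomial time. Suppose that the regressors are sub-Gaussian and the conditional density is bounded and Lipschitz. Then a ball of fixed radius contains only polynomially many roots with a well-conditioned Jacobian, and all of them can be located in polynomial time from polynomially many observations. In a just-identified model the instruments need only five moments. In an over-identified model their tails must be lighter than exponential, and this condition is sharp: sub-exponential instruments can produce $p^{c\log p}$ such roots. As a consequence, we obtain a polynomial-time distributed estimator that needs no starting value and matches the efficient pooled GMM estimator after a constant number of rounds, for any number of machines. The degrees of the polynomials are large, so the results are theoretical.

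*Keywords:* quantile regression, instrumental variables, multiple roots, semidefinite programming, distributed estimator

## 1. Introduction

Quantile regression (QR) is well understood for data stored on many machines. The master machine computes a pilot estimator, the workers return gradients, and a few Newton-type steps recover the accuracy of the pooled sample; see Chen et al. (2019), Jiang and Yu (2021) and Tan et al. (2022). Jiang and Yu (2021) derive these steps from convolution smoothing and a Taylor expansion, and they close by proposing an extension to instrumental variables.

The instrumental variable QR (IVQR) model of Chernozhukov and Hansen (2005) is

$$Y=X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le 0\mid Z)=\tau, \tag{1.1}$$

where $X\in R^p$ may be endogenous and $Z\in R^q$, $q\ge p$, is a vector of instruments. Thus $\beta_0$ is a zero of

$$g(\beta)=E\left[Z\{I(Y\le X^\top\beta)-\tau\}\right]. \tag{1.2}$$

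The Newton steps carry over to (1.2), but the pilot estimator does not. Unless $Z=X$, the map $g$ need not be the gradient of a convex function, and its norm can have many local minima.

This difficulty is already present on one machine. Chernozhukov and Hansen (2006) search a grid whose size is exponential in the number of endogenous regressors. Chernozhukov and Hong (2003) use Markov chain Monte Carlo, and Chen and Lee (2018) use mixed integer programming. Kaplan and Sun (2017) smooth the equations, which gives differentiability but not convexity. Kaido and Wüthrich (2021) alternate between convex subproblems, and their iteration converges under a contraction condition. Zhu (2018) proves that minimizing the sample GMM criterion is NP-hard in the worst case. He also shows that any start in a fixed neighborhood of $\beta_0$ suffices, and looks for one by integer programming.

The usual statistical assumptions for (1.2) are a unique zero and a Jacobian of full rank there. It is natural to ask whether these assumptions also make $\beta_0$ computable, when nothing is known about the Jacobian elsewhere. There is reason for doubt, since even $p$ quadratic equations in $p$ unknowns can have $2^p$ simple roots.

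Call a zero of $g$ *$\kappa$-regular* if the smallest singular value of the Jacobian there is at least $\kappa$. For sub-Gaussian regressors, fixed $\kappa$ and a parameter ball of fixed radius, this paper proves the following.

(1) There are at most $p^C$ regular roots, and a polynomial-time algorithm locates all of them. This holds if $q=p$ and the instruments have five moments, or if $q$ is arbitrary and the instruments have tails lighter than exponential. No global identification is assumed.

(2) If the model is also identified, a polynomial-time distributed estimator attains the pooled efficiency in a constant number of rounds. When $q=p$, uniqueness of the zero is the only global assumption.

(3) The tail condition in (1) is sharp, and the exponent $C$ must grow as $\kappa\to0$.

The closest algorithmic results approximately minimize a scalar loss under a Gaussian design (Diakonikolas et al., 2021; Tikhonov and Vasilyan, 2026). An approximate minimizer would not be enough here, because $g$ may be almost zero far from any root.

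Several of our tools come from elsewhere. We use the moment relaxation of Lasserre (2001), with an entropy argument related to those of Barak et al. (2011) and Brandão and Harrow (2015). Diakonikolas et al. (2025) brought Gaussian comparison to such relaxations for sub-Gaussian data. We use the comparison theorem of van Handel (2025) and the coupling of Hua et al. (2026), which Chen and Sanz-Alonso (2026) have applied to moment tensors. The main new step is Lemma 7, supported by Lemmas 4 and 5. It shows that a relaxed solution with a well-conditioned Jacobian either can be split by a bounded test or is concentrated near one point.

Section 2 introduces the smoothing and the relaxation. Section 3 gives the main theorem, and Section 4 gives the distributed estimator. Section 5 contains the examples for (3), and Section 6 discusses limitations. The proofs are in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. $\|\cdot\|$ is the spectral norm, $\sigma_{\min}$ is the smallest singular value, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. A tensor of order $l$ is identified with a vector in $R^{p^l}$. For a projector $\Pi$, put $\Pi^\perp=I-\Pi$. We assume $p\ge2$.

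## 2. Smoothing instrumental variable quantile regression

### 2.1. A polynomial approximation

We look for roots in the ball $|\beta|\le R$. After rescaling $X$ and $\kappa$, we take $R=1$. Let

$$K(t)=\frac{3}{8\pi}\left\{\frac{\sin(t/4)}{t/4}\right\}^4,\qquad \tilde K(t)=\int_{-\infty}^tK(u)\,du.$$

This kernel is a symmetric density with finite variance, and its Fourier transform is supported in $[-1,1]$. By Bernstein's inequality, all its derivatives have $L^1$ and $L^\infty$ norms at most one.

For a fixed bandwidth $b\in(0,1)$, put $\psi(y,x)=\tilde K((x-y)/b)-\tau$. Expanding in $x$ to a fixed order $k\ge2$ gives

$$P(\beta)=\sum_{l=0}^k\frac1{l!}E\left[Z\,\partial_x^l\psi(Y,0)\,(X^\top\beta)^l\right]. \tag{2.1}$$

Let $\hat P$ be the sample version of (2.1), based on the $n_1$ observations of the master machine.

### 2.2. A convex relaxation

A *pseudo-expectation* is a linear functional $\tilde E$ on the polynomials in $\beta$ of degree at most $4k$ such that

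$$\tilde E1=1,\qquad \tilde Ef^2\ge0,\qquad \tilde E[(1-|\beta|^2)f^2]\ge0$$

whenever the degrees permit. These are semidefinite constraints, and evaluation at any point of the unit ball satisfies them. Write

$$\widetilde{\rm Var}f=\tilde Ef^2-(\tilde Ef)^2,\qquad \mu=\tilde E\beta,\qquad \theta=\beta-\mu,\qquad \Gamma=\tilde E\theta\theta^\top .$$

Let $e=e(\beta)=2^{-k/2}(1,\beta)^{\otimes k}$, which has norm at most one on the ball. The *dispersion* of $\tilde E$ is

$$\mathcal D(\tilde E)=\sup\Big\{\sum_i\widetilde{\rm Var}(e^\top A_ie):\ A_i\text{ symmetric},\ \sum_iA_i^2\preceq I\Big\}. \tag{2.2}$$

This is a semidefinite program in the variable $\sum_i{\rm vec}(A_i){\rm vec}(A_i)^\top$. The *entropy* of $\tilde E$ is $S(\rho)=-{\rm tr}(\rho\log\rho)$, where

$$\rho={\rm diag}\left(\tilde E[(e\otimes e)(e\otimes e)^\top],\ 1-\tilde E|e|^4\right).$$

The matrix $\rho$ is positive semidefinite with trace one, so $0\le S(\rho)\le\log\{(p+1)^{2k}+1\}$.

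Let $\mathcal K_0$ be the convex set of pseudo-expectations with

$$\tilde E|\hat P|^2\le C_0b^4,\qquad \tilde E[\nabla\hat P^\top\nabla\hat P]\succeq\frac{\kappa^2}4I,\qquad\text{and, if }q=p,\quad \tilde E[\nabla\hat P\,\nabla\hat P^\top]\succeq\frac{\kappa^2}4I. \tag{2.3}$$

Here $\nabla\hat P$ is the $q\times p$ Jacobian, and $C_0$ is a large constant that does not depend on $b$.

## 3. Finding the regular roots

We use the following conditions. Their constants do not depend on $p$ or $q$.

**C1.** $E\exp\{(a^\top X)^2/c_1^2\}\le2$ for every unit vector $a$.

**C2.** Given $(X,Z)$, the response $Y$ has a density $f(\cdot\mid X,Z)$ that is bounded by $c_2$ and is $c_2$-Lipschitz.

**C3.** One of the following holds.

(a) $q=p$, and $\|a^\top Z\|_5\le c_3$ for every unit vector $a$.

(b) $\|a^\top Z\|_s\le\omega(s)$ for every unit vector $a$ and all $s\ge1$, where $\omega$ is a fixed function with $\omega(s)/s\to0$.

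Under these conditions $g$ has the Jacobian $D(\beta)=E[f(X^\top\beta\mid X,Z)ZX^\top]$, and

$$\|D(\beta)\|\le C,\qquad \|D(\beta)-D(\beta')\|\le C|\beta-\beta'|. \tag{3.1}$$

**Remark 3.1.** The law of $(X,Z)$ is unknown. It may be discrete, may include an intercept, and may have dependent coordinates. Condition C2 allows heteroscedasticity and requires no moment of $Y$. Condition C3(b) covers tails of the form $\exp(-t^\alpha)$ for every $\alpha>1$. Sub-exponential tails correspond to $\omega(s)\asymp s$.

**Theorem 3.1.** *Assume C1–C3 and fix $\kappa,r>0$. There is a constant $C$, depending only on $\kappa$, $r$ and the constants in the conditions, for which the following hold.*

*(i) The map $g$ has at most $p^C$ $\kappa$-regular roots in the unit ball.*

*(ii) With suitable constant inputs, Algorithm 1 runs in time at most $n_1q^C$ and returns at most $p^C$ points. With probability at least $1-q^C/n_1$, every $\kappa$-regular root in the unit ball is within distance $r$ of one of these points.*

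The algorithm explores a tree of convex sets. Each node has a bounded number of children, and each step toward a root lowers the maximal entropy by a constant. A depth of order $\log p$ therefore suffices.

**Algorithm 1: Listing the regular roots.**

*Input:* constants $b,k,\delta,C_0,C_1$. Put $\gamma=\delta^2/192$. Start from $\mathcal K_0$, and treat each node $\mathcal K$ of depth at most $C_1\log p$ as follows.

1. Maximize the entropy over $\mathcal K$ to a small constant accuracy. Discard the node if no feasible point is found. Otherwise call the result $\tilde E$ and add $\mu=\tilde E\beta$ to the list.
2. Solve (2.2) to accuracy $\delta/2$.
3. If the value found is below $\delta/2$, create one child, $\{\tilde E'\in\mathcal K:\tilde E'|\beta-\mu|^2\ge2b^3\}$.
4. Otherwise construct a symmetric $B$ with $\|B\|\le1$ and $\widetilde{\rm Var}(e^\top Be)\ge\gamma$, as in the proof of Theorem 3.1. For each $a$ in a grid of $[-1,1]$ with mesh at most $\sqrt\gamma$, create the child $\{\tilde E'\in\mathcal K:\tilde E'(e^\top Be-a)^2\le\gamma/2\}$.

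*Output:* the list.

## 4. Distributed smoothing IVQR estimator

Suppose that $n$ independent observations from (1.1) are stored on any number of machines, and that the master holds $n_1$ of them. The dimensions and the distribution may change with $n$. Put $D_0=D(\beta_0)$ and $\Omega=E(ZZ^\top)$.

**C4.** $|\beta_0|\le1$, $\sigma_{\min}(D_0)\ge\kappa$ and $\sigma_{\min}(\Omega)\ge\kappa$. In addition, one of the following holds.

(a) $q=p$, and $\beta_0$ is the only zero of $g$ in $|\beta|\le3$.

(b) For each fixed $r>0$ and all large $n$, $\inf\{|g(\beta)|:|\beta|\le2,\ |\beta-\beta_0|\ge r\}\ge n_1^{-1/4}$.

With $h=n^{-1/3}$, define

$$\hat g(\beta)=\frac1n\sum_{i=1}^nZ_i\left\{\tilde K\big((X_i^\top\beta-Y_i)/h\big)-\tau\right\}.$$

Let $\hat g_1$ be the same average on the master, with bandwidth $h_1=n_1^{-1/3}$. Put $\hat D_1=\nabla\hat g_1$, let $\hat\Omega$ be the master's average of $Z_iZ_i^\top$, and set

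$$H(\beta)=\{\hat D_1(\beta)^\top\hat\Omega^{-1}\hat D_1(\beta)\}^{-1}\hat D_1(\beta)^\top\hat\Omega^{-1}.$$

A *local step* is $\beta\mapsto\beta-H(\beta)\hat g_1(\beta)$, and a *global step* is $\beta\mapsto\beta-H(\beta)\hat g(\beta)$. In a global step each worker receives $p$ numbers and returns $q$ numbers. These steps follow Zhu (2018) and Jiang and Yu (2021). Theorem 3.1 supplies the starting point that they need.

**Algorithm 2: Distributed smoothing IVQR method.**

1. Run Algorithm 1 on the master, with a sufficiently small constant $r$.
2. From each listed point, take $\lceil\log_2n_1\rceil$ local steps. Abandon a run if an iterate has $|\beta|>2$ or $\sigma_{\min}(\hat D_1(\beta))<\kappa/2$.
3. Select the surviving endpoint with the smallest $|\hat g_1|$, and take $\lceil\log_2n_1\rceil$ more local steps.
4. Take $Q$ global steps and return the result $\hat\beta$.

**Theorem 4.1.** *Assume C1–C4. There is a constant $C$, depending only on the constants in the conditions, with the following property. Suppose that $n\to\infty$, $n_1\ge q^C$ and $n_1\ge n^a$ for a fixed $a\in(0,1]$, and let $Q=1+\lceil4(1-a)/a\rceil$. Then Algorithm 2 runs in polynomial time, and*

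$$\Big|\hat\beta-\beta_0+H_0\,\frac1n\sum_{i=1}^nZ_i\{I(\varepsilon_i\le0)-\tau\}\Big|=o_p(n^{-1/2}), \tag{4.1}$$

*where $H_0=(D_0^\top\Omega^{-1}D_0)^{-1}D_0^\top\Omega^{-1}$. Hence $|\hat\beta-\beta_0|=O_p(\sqrt{p/n})$, and for any nonzero $\alpha\in R^p$,*

$$\frac{\sqrt n\,\alpha^\top(\hat\beta-\beta_0)}{\sqrt{\alpha^\top(D_0^\top\Omega^{-1}D_0)^{-1}\alpha}}\xrightarrow{L}\mathcal N(0,\tau(1-\tau)).$$

This is the limit law of the optimally weighted GMM estimator for (1.2) on the pooled sample. If no machine is large, the largest one can collect one observation from each of the others. It then holds at least $\sqrt n$ observations, so the theorem applies with $a=1/2$ and $Q=5$ whenever $n\ge q^{2C}$.

## 5. Examples with many roots

Sub-exponential and sub-Gaussian conditions play nearly the same role in the theory of smoothed QR. For the roots of (1.2) they lead to different answers.

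**Theorem 5.1.** *Let $X\sim N(0,I_p)$ and $Y\sim N(1,1)$ be independent, and let $\tau=\Phi(-1/\sqrt2)$, so that C1 and C2 hold. There is an absolute constant $\kappa_0>0$ for which the following hold.*

*(i) For $p=2^d$ there are instruments with $E(ZZ^\top)=I$ and $\|a^\top Z\|_s\le s|a|$ for all $s\ge2$, such that $g$ has at least $2^{\lfloor d^2/4\rfloor}$ $\kappa_0$-regular roots in the unit ball.*

*(ii) For $1\le j\le p$ there are instruments satisfying C3(a), with an absolute constant $c_3$, such that $g$ has at least $\binom pj$ $(\kappa_0/\sqrt j)$-regular roots in the unit ball.*

By (i), both parts of Theorem 3.1 fail if $\omega(s)=o(s)$ is weakened to $\omega(s)=O(s)$. No complexity assumption is involved. By (ii), the exponent in Theorem 3.1 must be at least of order $\kappa^{-2}$.

## 6. Discussion

For sub-Gaussian regressors and instruments satisfying C3, a well-conditioned Jacobian at the true coefficient is enough to locate that coefficient in polynomial time. Global identification is needed only to choose among polynomially many candidates.

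The result has three main limitations. First, the exponents depend on $\kappa$, the radius of the ball and the constants in C1–C3. The algorithm must be given bounds on these, and the exponents from the proof are far too large for practical use. Second, the sample size must be a large power of the dimension, and sparse models with $p>n$ are not covered. Third, Theorem 5.1(i) rules out listing all regular roots under sub-exponential instruments. It does not decide whether a unique root can be found in polynomial time in that case.

## Appendix A. Proof of main results

Constants $C$ depend only on $\kappa$ and the constants in the conditions. Constants $C_k$ may also depend on $b$ and $k$. We choose $b$ first, then $k$, and then $\delta\le1$. In Lemma 7, $o(1)$ denotes a quantity that tends to zero with $\delta$ for fixed $b$ and $k$, uniformly in $p$, $q$, the distribution and $\tilde E$.

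A pseudo-expectation is nonnegative on every positive semidefinite quadratic form in polynomials. In particular, it satisfies the Cauchy–Schwarz inequality, $|\mu|\le1$ and ${\rm tr}\,\Gamma\le1$. The identity

$$4-|\theta|^2=2(1-|\beta|^2)+2(1-|\mu|^2)+|\beta+\mu|^2$$

and Lagrange's identity give, for a polynomial $f$ and vector polynomials $u,v$ within the degree limit,

$$\tilde E[f^2|\theta|^{2j}]\le4^j\tilde Ef^2,\qquad \tilde E[f^2(u^\top Mv)^2]\le\|M\|^2\,\tilde E[f^2|u|^2|v|^2]. \tag{A.1}$$

**Lemma 1.** *Let $\mathcal D(\tilde E)\le\delta$ and $0\le j,l\le k$. If $p^j\times p^l$ matrices $M_i$ satisfy $\sum M_iM_i^\top\preceq\lambda I$ and $\sum M_i^\top M_i\preceq\lambda I$, then*

$$\sum_i\widetilde{\rm Var}\{(\theta^{\otimes j})^\top M_i\theta^{\otimes l}\}\le C_k\lambda\delta. \tag{A.2}$$

*Moreover, for $1\le l\le k$ and every tensor $T$ of order $l$,*

$$\|\Gamma\|\le C_k\delta,\qquad |\tilde E\theta^{\otimes l}|^2\le C_k\delta,\qquad \tilde E\langle T,\theta^{\otimes l}\rangle^2\le C_k\delta|T|^2. \tag{A.3}$$

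*Proof.* We have $\theta^{\otimes j}=U_je$ for a matrix $U_j$ with $\|U_j\|\le2^k$. Put $B_i=U_j^\top M_iU_l$ and $A_i=(B_i+B_i^\top)/2$. Since $A_i^2\preceq(B_iB_i^\top+B_i^\top B_i)/2$, we get $\sum A_i^2\preceq16^k\lambda I$. This proves (A.2).

Taking a single matrix and $j=0$ gives $\widetilde{\rm Var}\langle T,\theta^{\otimes l}\rangle\le C_k\delta|T|^2$. For $l=1$ this bounds $\|\Gamma\|$. Viewing $T$ as a $p^{l-1}\times p$ matrix, we have

$$(\tilde E\langle T,\theta^{\otimes l}\rangle)^2\le\tilde E|T\theta|^2\ \tilde E|\theta|^{2l-2}\le4^{l-1}\|\Gamma\||T|^2.$$

The other two bounds follow. □

The next lemma uses iterated Poincaré inequalities, in the manner of Kothari and Steinhardt (2017).

**Lemma 2.** *Let $W\in R^p$ be centered, with a finite Laplace transform and ${\rm Var}f(W)\le E|\nabla f(W)|^2$ for all polynomials $f$. Let $\chi_j$ be its cumulant tensor of order $j$. As a $p\times p^{j-1}$ matrix ($j\ge2$), and as a $p^2\times p^{j-2}$ matrix ($j\ge3$), $\chi_j$ has spectral norm bounded in terms of $j$ alone.*

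*Proof.* Let $\Lambda(t)=\log Ee^{t^\top W}$. For a symmetric tensor $T$ of order $l\ge1$, put

$$a_T(w)=\langle T,\nabla_t^le^{t^\top w-\Lambda(t)}\rangle\big|_{t=0}.$$

Differentiating in $w$ multiplies the exponential by a monomial in $t$, and $Ee^{t^\top W-\Lambda(t)}=1$. Hence all derivatives of $a_T$ of order less than $l$ have mean zero, while $\nabla^la_T=l!\,T$. Applying the Poincaré inequality $l$ times gives $Ea_T(W)^2\le(l!)^2|T|^2$. Therefore

$$\left|\nabla_t^lE[f(W)e^{t^\top W-\Lambda(t)}]\big|_{t=0}\right|\le l!\,\{{\rm Var}f(W)\}^{1/2}. \tag{A.4}$$

Taking $f(w)=u^\top w$ proves the first claim.

For the second, take $f(w)=w^\top Aw$ with $A$ symmetric. Then ${\rm Var}f(W)\le4|A|^2$, and

$$\langle A,\nabla^2\Lambda(t)\rangle=E[f(W)e^{t^\top W-\Lambda(t)}]-\nabla\Lambda(t)^\top A\nabla\Lambda(t).$$

Differentiate $j-2$ times at zero. The first term is controlled by (A.4). Since $\nabla\Lambda(0)=0$, the second gives a bounded number of tensors of the form $M^\top AM'$, up to a permutation of indices, where $M$ and $M'$ are matrices covered by the first claim. Each has Frobenius norm at most $\|M\|\|M'\||A|$. □

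Define the polynomials $\phi_l(x;v)$ by $e^{sx-s^2v/2}=\sum_ls^l\phi_l(x;v)$. Then $\phi_0=1$, $\phi_1=x$ and $\partial_x\phi_l=\phi_{l-1}$.

**Lemma 3.** *Assume C1 and $\mathcal D(\tilde E)\le\delta$. On an extension of the probability space there are a random variable $v\in[0,C]$ and random tensors $N_l$, $1\le l\le k$, such that for every tensor $T$,*

$$E\langle N_l,T\rangle^2\le\frac{C^l|T|^2}{l!},\qquad E\tilde E\{\phi_l(X^\top\theta;v)-\langle N_l,\theta^{\otimes l}\rangle\}^2\le C_k\delta^{1/2}. \tag{A.5}$$

*Consequently, for every square-integrable random variable $\xi$,*

$$E\tilde E\phi_l(X^\top\theta;v)^2\le C_k,\qquad \tilde E\{E[\xi\,\phi_l(X^\top\theta;v)]\}^2\le C_k\delta^{1/2}E\xi^2. \tag{A.6}$$

*Proof.* Let $G\sim N(0,I_p)$. We use two known results.

- A centered sub-Gaussian vector, multiplied by a positive constant that depends only on its sub-Gaussian constant, is dominated by $G$ in the convex order (van Handel, 2025, Theorem 1.1).
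- If $V$ has finite support and is dominated by $G/2$ in the convex order, there is a coupling with $E(G\mid V)=V$ in which the density of $G$ given $V$ is a log-concave function times the standard Gaussian density (Hua et al., 2026, Proposition 3.3).

By the first result, $c\epsilon X$ is dominated by $G/2$, where $\epsilon$ is an independent random sign and $c>0$ is a constant. Let $V$ be its conditional expectation given a finite partition. Then $V$ is also dominated by $G/2$, and it can be made arbitrarily close to $c\epsilon X$ in $L^{2k}$. Since $\phi_l(ax;a^2v)=a^l\phi_l(x;v)$, it suffices to prove (A.5) for $V$ with $v\in[0,1]$.

Take the coupling in the second result. Given $V$, the vector $W=G-V$ satisfies the assumptions of Lemma 2, by the inequality of Brascamp and Lieb (1976). Let $\chi_j$ be its conditional cumulant tensors, so that $0\preceq\chi_2\preceq I$. Define

$$v={\rm tr}\{(I-\chi_2)\Gamma\},\qquad d_2=\tfrac12\{\theta^\top(I-\chi_2)\theta-v\},\qquad d_j=-\langle\chi_j,\theta^{\otimes j}\rangle/j!\quad(j\ge3).$$

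Let $N_l=E\{{\rm He}_l(G)\mid V\}/l!$, where ${\rm He}_l$ is the Hermite tensor. The first bound in (A.5) follows from $E\langle{\rm He}_l(G),T\rangle^2\le l!|T|^2$. Computing $E(e^{s\theta^\top G-s^2|\theta|^2/2}\mid V)$ in two ways gives the identity of formal power series

$$e^{sV^\top\theta-s^2v/2}=\Big(\sum_{l\ge0}s^l\langle N_l,\theta^{\otimes l}\rangle\Big)\exp\Big(\sum_{j\ge2}s^jd_j\Big). \tag{A.7}$$

We claim that $\tilde Ed_j^2\le C_k\delta$ for $2\le j\le k$ and every value of $V$. The variances are bounded by Lemma 2 and (A.2), and $\tilde Ed_2=0$. For $j\ge3$, write

$$\langle\chi_j,\theta^{\otimes j}\rangle=\sum_i\theta_if_i,\qquad f_i=\theta^\top M_i\theta^{\otimes(j-2)},$$

where the $M_i$ are the slices of $\chi_j$. The two bounds of Lemma 2 say that $\sum M_iM_i^\top$ and $\sum M_i^\top M_i$ are bounded. Since $\tilde E\theta=0$, (A.2) gives

$$\Big(\tilde E\sum_i\theta_if_i\Big)^2\le{\rm tr}\,\Gamma\,\sum_i\widetilde{\rm Var}f_i\le C_k\delta .$$

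This proves the claim.

By (A.7), the difference in (A.5) is a bounded linear combination of terms $d_{j_1}\cdots d_{j_m}\langle N_i,\theta^{\otimes i}\rangle$ with $m\ge1$ and degree at most $k$. By (A.1) and Lemma 2, $\tilde E[f^2d_j^2]\le C_k\tilde Ef^2$. The pseudo-expectation of the square of such a term is therefore at most

$$C_k(\tilde Ed_{j_1}^4)^{1/2}(\tilde E\langle N_i,\theta^{\otimes i}\rangle^4)^{1/2}\le C_k\delta^{1/2}(\tilde E\langle N_i,\theta^{\otimes i}\rangle^4)^{1/2}.$$

The map $f\mapsto\tilde Ef^4$ is convex on polynomials of degree at most $k$, because its second derivative in the direction $u$ is $12\tilde Ef^2u^2$. Jensen's inequality gives

$$E\tilde E\langle N_i,\theta^{\otimes i}\rangle^4\le\tilde EE\langle{\rm He}_i(G),\theta^{\otimes i}\rangle^4\le C_k\tilde E|\theta|^{4i}\le C_k.$$

This proves (A.5). Finally, $|E(\xi N_l)|^2\le C_kE\xi^2$, so (A.6) follows from (A.1), (A.3) and (A.5). □

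The next lemma is the source of the threshold at exponential tails.

**Lemma 4.** *Let $U,V,F$ be random vectors with $\|a^\top U\|_s\le\omega(s)|a|$ for $s\ge4$ and $\|a^\top V\|_4\le|a|$. Let $m\ge4$ be an integer. Suppose that $\Gamma_0\succeq0$ and $\Gamma_1=E(FF^\top)$ both have trace at most $1$ and spectral norm at most $1/m$. Then, with an absolute constant $C$,*

$$|E(U\otimes\Gamma_0^{1/2}V\otimes F)|^2\le C\,\omega(4)\,\omega(m)/m.$$

*Proof.* Let $G_0,G_1$ be independent standard Gaussian matrices with $m$ columns, and put $\lambda_i=\|\Gamma_i^{1/2}G_i\|$. The standard bound for Gaussian matrices gives $E\lambda_i^2\le C({\rm tr}\,\Gamma_i+m\|\Gamma_i\|)\le C$.

Fix $G_0$ and $G_1$, and define

$$W_0=G_0^\top\Gamma_0^{1/2}V,\qquad W_1=G_1^\top F,\qquad T=E(U\otimes W_0\otimes W_1).$$

For unit vectors $a,a'\in R^m$, Hölder's inequality bounds the norm of $T(a,a')=E[U(a^\top W_0)(a'^\top W_1)]$ by $\omega(4)\lambda_0\lambda_1$.

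Let $\Xi=\sup_{a,a'}U^\top T(a,a')$, the supremum being over unit vectors. It is at most twice the maximum over two $1/4$-nets, each of size at most $9^m$. Hence

$$\|\Xi\|_4\le\|\Xi\|_m\le162\,\omega(m)\,\omega(4)\lambda_0\lambda_1 .$$

Also $\||W_0|\|_4\le\sqrt m\lambda_0$ and $\||W_1|\|_2\le\sqrt m\lambda_1$. It follows that

$$|T|^2=E[U^\top T(W_0,W_1)]\le E(\Xi|W_0||W_1|)\le Cm\,\omega(4)\,\omega(m)\lambda_0^2\lambda_1^2.$$

The average of $|T|^2$ over $G_0$ and $G_1$ is $m^2$ times the quantity to be bounded. □

**Lemma 5.** *Let $\mathcal D(\tilde E)\le\delta$, and let $\Pi$ project onto $d\ge1$ leading eigenvectors of $\Gamma$. For $2\le l\le k$ and any $p\times p^l$ matrix $A$,*

$$\left|\tilde E\left\langle\Pi\theta,\ A\{\theta^{\otimes l}-(\Pi\theta)^{\otimes l}\}\right\rangle\right|\le C_k\|A\|\delta^{1/4}.$$

*Proof.* Assume $\|A\|=1$. Telescoping writes the expression as a sum of $l$ terms

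$$\tilde E\langle\theta,\ A'(\Pi^\perp\theta\otimes\theta^{\otimes(l-1)})\rangle,\qquad \|A'\|\le1,\quad{\rm rank}\,A'\le d.$$

Write $A'(x\otimes y)=\sum_\alpha y_\alpha A_\alpha x$ with $p\times p$ matrices $A_\alpha$. Then $\sum A_\alpha A_\alpha^\top\preceq I$, and $\sum A_\alpha^\top A_\alpha$ has trace at most $d$. Let $\Pi_1$ project onto the eigenvectors of the latter matrix with eigenvalue above $\delta^{-1/2}$. Its rank is at most $d\delta^{1/2}$. Split $\Pi^\perp\theta$ into $\Pi_1\Pi^\perp\theta$ and $\Pi_1^\perp\Pi^\perp\theta$.

Since ${\rm tr}\,\Gamma\le1$, we have $\|\Pi^\perp\Gamma\Pi^\perp\|\le1/d$. Thus $\tilde E|\Pi_1\Pi^\perp\theta|^2\le\delta^{1/2}$. By Cauchy–Schwarz and (A.1), the first part contributes at most $C_k\delta^{1/4}$.

The second part contributes $\tilde E\langle\theta^{\otimes(l-1)},f\rangle$, where $f_\alpha=\theta^\top A_\alpha\Pi_1^\perp\Pi^\perp\theta$. By (A.1), $\tilde E|f|^2\le\tilde E|\theta|^4\le16$. By (A.2) with $\lambda=\delta^{-1/2}$, $\sum_\alpha\widetilde{\rm Var}f_\alpha\le C_k\delta^{1/2}$. Using (A.3), this contribution is at most

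$$|\tilde E\theta^{\otimes(l-1)}|\,|\tilde Ef|+2^{l-1}\Big(\sum_\alpha\widetilde{\rm Var}f_\alpha\Big)^{1/2}\le C_k\delta^{1/4}.\qquad\square$$

Let $\Psi(x)=E\{\psi(Y,x)\mid X,Z\}$, and let $\Psi_k$ be its Taylor polynomial of degree $k$ at zero. Then $P(\beta)=E[Z\Psi_k(X^\top\beta)]$. Let $\mathcal A$ be the event that the Frobenius norms of the coefficient tensors of $\hat P-P$ sum to at most $b^2/k$.

**Lemma 6.** *Assume C1–C3. Then $|\Psi^{(l)}|\le Cb^{1-l}$ for $l\ge1$. For each $b$, one can choose $k$ so that*

$$\|\Psi_k^{(l)}(x)-\Psi^{(l)}(x)\|_4\le b^2\sqrt{l!},\qquad0\le l\le k, \tag{A.8}$$

*for every random variable $x$ with sub-Gaussian constant at most a given $C$. For this $k$, we have $|P-g|\le Cb^2$ and $\|\nabla P-D\|\le Cb$ on the unit ball, and $\mathcal A$ has probability at least $1-C_kqp^k/n_1$.*

*Proof.* The function $\Psi+\tau$ is the conditional distribution function of $Y$ convolved with $K(\cdot/b)/b$. The derivative bound follows from C2 and the $L^1$ bounds on the derivatives of $K$. Also by C2, the convolution changes the distribution function by at most $Cb^2$ and the density by at most $Cb$.

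Taylor's theorem and $\|x^j\|_4\le C^j\sqrt{j!}$ bound the left side of (A.8), divided by $\sqrt{l!}$, by

$$\frac{C^{k+1}b^{-k}}{\sqrt{(k+1-l)!\,l!}}\le\frac{(2C/b)^{k+1}}{\sqrt{(k+1)!}}.$$

This is at most $b^2$ for large $k$. The cases $l=0,1$ give the bounds on $P-g$ and $\nabla P-D$.

The coefficient of order $l$ in $\hat P$ has mean squared error at most $C_kE(|Z|^2|X|^{2l})/n_1\le C_kqp^l/n_1$. Markov's inequality completes the proof. □

**Lemma 7.** *Assume C1–C3. Let $b$ be sufficiently small, let $k$ be as in Lemma 6, and let $\delta$ be sufficiently small. On the event $\mathcal A$, every $\tilde E\in\mathcal K_0$ with $\mathcal D(\tilde E)\le\delta$ satisfies ${\rm tr}\,\Gamma<b^3$.*

*Proof.* On $\mathcal A$, both $\tilde E|\hat P-P|^2$ and $\tilde E|\nabla\hat P-\nabla P|^2$ are at most $b^4$. For small $b$, (2.3) therefore implies

$$\tilde E|P|^2\le Cb^4,\qquad\tilde E[\nabla P^\top\nabla P]\succeq\frac{\kappa^2}9I,\qquad\text{and, if }q=p,\quad\tilde E[\nabla P\,\nabla P^\top]\succeq\frac{\kappa^2}9I. \tag{A.9}$$

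*Step 1: expansion of $P$.* Take $v$ and $N_l$ from Lemma 3, and abbreviate $\phi_l=\phi_l(X^\top\theta;v)$. The Hermite expansion of $\Psi_k$ is

$$\Psi_k(X^\top\beta)=\sum_{l=0}^kw_l\phi_l,\qquad w_l=E_\zeta\Psi_k^{(l)}(X^\top\mu+\sqrt v\,\zeta),$$

where $E_\zeta$ integrates over an independent standard normal $\zeta$. Each $w_l$ has $\|w_l\|_{20}\le C_k$. Lemma 6 gives the sharper bound $\|w_l\|_4\le Cb^{1-l}\sqrt{l!}$ for $l\ge1$.

Put $L=E(w_1ZX^\top)$ and $T_l=E(w_lZN_l^\top)$. The map $\xi\mapsto E(w_lZ\xi)$ from $L^2$ to $R^q$ has norm at most $C\|w_l\|_4$. Hence (A.5) yields

$$P=E(w_0Z)+L\theta+\sum_{l=2}^kT_l\theta^{\otimes l}+\mathcal R,\qquad\tilde E|\mathcal R|^2=o(1),\qquad\|T_l\|\le C^lb^{1-l}. \tag{A.10}$$

The constant in the last bound does not depend on $b$ or $k$. We also have the exact identity

$$\nabla P-L=\sum_{l=1}^{k-1}E(w_{l+1}\phi_lZX^\top). \tag{A.11}$$

*Step 2: the small singular values of $L$ carry little variance.* Let $\Pi_0$ project onto the right singular vectors of $L$ with singular value below $\kappa/6$. We show that

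$${\rm tr}(\Pi_0\Gamma)=o(1). \tag{A.12}$$

Let $m=\lfloor\delta^{-1/2}\rfloor$. Regard $\phi_l$ as a random vector $F$ in the Euclidean space of polynomials of degree at most $k$, with inner product $\tilde E[ff']$, modulo its null space. By (A.6), $E(FF^\top)$ has trace at most $C_k$ and spectral norm at most $C_k/m$. We may thus apply Lemma 4 after rescaling by constants $C_k$.

Under C3(b), take $\Gamma_0=\Pi_0\Gamma\Pi_0$, $U=Z$ and $V=w_{l+1}X$. Then (A.3), (A.11) and Lemma 4 give

$$\tilde E|(\nabla P-L)\Gamma_0^{1/2}|^2\le C_k\,\omega(m)/m=o(1).$$

By (A.9) and the triangle inequality,

$$\frac\kappa3({\rm tr}\,\Gamma_0)^{1/2}\le\frac\kappa6({\rm tr}\,\Gamma_0)^{1/2}+o(1).$$

This gives (A.12).

Under C3(a), we exchange the roles of the regressors and the instruments. Suppose that ${\rm rank}\,\Pi_0\ge m$. Since $L$ is square, it has $m$ orthonormal left singular vectors with singular values below $\kappa/6$. Let $\Gamma_0$ be the projector onto their span, divided by $m$. Take $U=X$, for which $\omega(s)=C\sqrt s$, and $V=w_{l+1}Z$, for which $\|a^\top V\|_4\le\|w_{l+1}\|_{20}\|a^\top Z\|_5$. Lemma 4 gives

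$$\tilde E|\Gamma_0^{1/2}(\nabla P-L)|^2=o(1).$$

The last constraint in (A.9) now yields $\kappa/3\le\kappa/6+o(1)$, which is false for small $\delta$. So ${\rm rank}\,\Pi_0<m$, and ${\rm tr}(\Pi_0\Gamma)\le m\|\Gamma\|=o(1)$.

*Step 3: the leading eigenvectors of $\Gamma$.* Suppose that ${\rm tr}\,\Gamma\ge b^3$. Since $\|\Gamma\|=o(1)$, there is a projector $\Pi$ onto leading eigenvectors of $\Gamma$ with

$$t={\rm tr}(\Pi\Gamma)\in[b^3,2b^3].$$

By (A.2), $\widetilde{\rm Var}|\Pi\theta|^2=o(1)$. Factoring $|\Pi\theta|^{2l}-t^l$ and applying Cauchy–Schwarz and (A.1), we get $\tilde E|\Pi\theta|^{2l}=t^l+o(1)$ for $l\le k$.

Choose a matrix $M$ with $ML=\Pi_0^\perp$ and $\|M\|\le6/\kappa$. By (A.10),

$$\theta=\Pi_0\theta+M\Big\{P-E(w_0Z)-\mathcal R-\sum_{l=2}^kT_l\theta^{\otimes l}\Big\}.$$

Take the inner product with $\Pi\theta$ and apply $\tilde E$. The left side becomes $t$. On the right, the constant term vanishes because $\tilde E\theta=0$. The terms with $\Pi_0\theta$ and $\mathcal R$ are $o(1)$, and the term with $P$ is at most $Cb^2\sqrt t$. By Lemma 5, we may replace $\theta^{\otimes l}$ by $(\Pi\theta)^{\otimes l}$ at a cost of $o(1)$. Dividing by $\sqrt t$, we obtain

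$$\sqrt t\le Cb^2+b\sum_{l\ge2}(C\sqrt t/b)^l+o(1).$$

Since $\sqrt t/b\le\sqrt{2b}$, the right side is at most $Cb^2+o(1)$ for small $b$, with $C$ independent of $b$ and $k$. The left side is at least $b^{3/2}$. This is a contradiction once $b$, and then $\delta$, is small enough. □

**Proof of Theorem 3.1.** Choose $b,k,\delta$ as in Lemma 7, with $2b^{3/2}\le r$, and work on the event $\mathcal A$.

*Construction of $B$.* This is a standard truncation argument; compare Naor et al. (2014). In Step 4 of Algorithm 1 we have polynomially many $A_i$ with $\sum A_i^2\preceq I$ and $\sum\widetilde{\rm Var}(e^\top A_ie)\ge\delta/2$. Let $A=\sum\epsilon_iA_i$ with four-wise independent random signs. Then

$$E_\epsilon A^4\preceq\sum_{i,j}(A_i^2A_j^2+A_iA_j^2A_i+A_iA_jA_iA_j)\preceq3I,$$

where the third sum is bounded by the Cauchy–Schwarz inequality for matrices.

Clip the eigenvalues of $A$ to $[-\lambda,\lambda]$, where $\lambda^2=24/\delta$, and call the result $A'$. Since $(A-A')^2\preceq A^4/\lambda^2$, we have

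$$E_\epsilon\widetilde{\rm Var}\{e^\top(A-A')e\}\le E_\epsilon\tilde E|(A-A')e|^2\le3/\lambda^2.$$

Thus $\delta/2\le2E_\epsilon\widetilde{\rm Var}(e^\top A'e)+\delta/4$. For some choice of signs, $B=A'/\lambda$ satisfies $\widetilde{\rm Var}(e^\top Be)\ge\gamma$. The signs can be drawn from a sample space of polynomial size, so $B$ is found by enumeration.

*Loss of entropy.* Let $\tilde E$ be the point computed at a node, and let $\tilde E'$ belong to one of its children. In Step 3 we have $\mathcal D(\tilde E)\le\delta$, so Lemma 7 shows that $\tilde E$ and $\tilde E'$ differ by at least $b^3$ on $|\beta-\mu|^2$. In Step 4 they differ by at least $\gamma/2$ on $(e^\top Be-a)^2$.

Both polynomials are quadratic forms in $e\otimes e$ with spectral norm at most $C_k$, because the first coordinate of $e$ is the constant $2^{-k/2}$. Hence the matrices $\rho$ and $\rho'$ differ in trace norm by at least a constant $\eta>0$. The quantum Pinsker inequality gives

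$$S\Big(\frac{\rho+\rho'}2\Big)\ge\frac{S(\rho)+S(\rho')}2+\frac{\eta^2}8.$$

Let $S^*$ be the maximal entropy at the node. The node is convex, so the left side is at most $S^*$. If $S(\rho)\ge S^*-\eta^2/8$, it follows that

$$S(\rho')\le S^*-\eta^2/8. \tag{A.13}$$

We take $\eta^2/8$ as the accuracy in Step 1.

*Every regular root is found.* Let $\beta^*$ be a $\kappa$-regular root in the unit ball. By Lemma 6, $|\hat P(\beta^*)|\le Cb^2$ and $\sigma_{\min}(\nabla\hat P(\beta^*))\ge3\kappa/4$. For large $C_0$, evaluation at $\beta^*$ therefore satisfies (2.3) with constant slack.

Suppose that no listed point is within $2b^{3/2}$ of $\beta^*$. Then evaluation at $\beta^*$ satisfies the constraint of Step 3 with slack $2b^3$. It satisfies one of the constraints of Step 4 with slack $\gamma/4$. It thus remains feasible along a path of full depth.

Mixing this functional with a small multiple of the uniform distribution on the ball shows that each node on the path contains a ball of radius $\exp(-q^{O(1)})$ in moment coordinates. All moments lie in $[-1,1]$. So the ellipsoid method (Grötschel et al., 1988) carries out Step 1 at these nodes in polynomial time, and (A.13) applies along the whole path. The entropy lies between $0$ and $C_k\log p$, which gives a contradiction for large $C_1$.

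We impose the same polynomial time limit at all nodes, whether or not $\mathcal A$ holds. The tree has bounded degree and depth $C_1\log p$, so it has $p^{O(1)}$ nodes. Together with Lemma 6, this proves (ii).

For (i), run the algorithm with $\hat P=P$. By (3.1), distinct $\kappa$-regular roots are at least $\kappa/C$ apart. For $r<\kappa/(2C)$, each listed point accounts for at most one root. □

**Proof of Theorem 4.1.** Take $C\ge60$, and large enough that the failure probability in Theorem 3.1 tends to zero.

For a square-integrable weight $w$ and a sample of size $N$, the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

$$E\sup_{\beta,t}\left|(E_N-E)\,wI(Y-X^\top\beta\le t)\right|\le C\|w\|_2\sqrt{p/N},$$

where $E_N$ denotes the sample average. The smoothed indicator is an average of these indicators. Its derivative is a signed mixture of them, with total mass at most the reciprocal of the bandwidth. Apply the inequality entry by entry and add the smoothing bias. Since $p\le q\le n_1^{1/60}$, we get

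$$\sup_\beta|\hat g_1-g|=o_p(n_1^{-1/4}),$$

$$\epsilon_n:=\|\hat\Omega-\Omega\|+\sup_\beta\left(\|\hat D_1-D\|+\|\nabla\hat g-D\|\right)=O_p(q^{5/2}n_1^{-1/6})=O_p(n_1^{-1/8}).$$

Also $|\hat g_1(\beta_0)|=O_p(\sqrt{q/n_1})$ and $|\hat g(\beta_0)|=O_p(\sqrt{q/n})$.

Let $\bar g$ be either $\hat g_1$ or $\hat g$. Put $\beta^+=\beta-H(\beta)\bar g(\beta)$ and $x=|\beta-\beta_0|$. If $x$ and $\epsilon_n$ are below a small constant, then (3.1) and C4 give

$$\|H(\beta)-H_0\|\le C(x+\epsilon_n),\qquad|\bar g(\beta)-\bar g(\beta_0)-D_0(\beta-\beta_0)|\le C(x+\epsilon_n)x.$$

Since $H_0D_0=I$, it follows that

$$|\beta^+-\beta_0+H_0\bar g(\beta_0)|\le C(x+\epsilon_n)\{x+|\bar g(\beta_0)|\}. \tag{A.14}$$

Fix $r$ small enough that, with probability tending to one, every local step from $x\le r$ has error at most $x/2+C|\hat g_1(\beta_0)|$. Theorem 3.1 provides a listed point within $r$ of $\beta_0$. The run from this point survives and ends at distance $O_p(\sqrt{q/n_1})$ from $\beta_0$. The selected endpoint $\tilde\beta$ therefore has $|g(\tilde\beta)|=o_p(n_1^{-1/4})$.

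Under C4(b), this implies $|\tilde\beta-\beta_0|\le r$ with probability tending to one. Under C4(a), with probability tending to one, $\sigma_{\min}(D(\tilde\beta))\ge\kappa/3$, and (3.1) shows that

$$\beta\mapsto\beta-D(\tilde\beta)^{-1}g(\beta)$$

is a contraction of the ball with center $\tilde\beta$ and radius $6|g(\tilde\beta)|/\kappa$ into itself. Its fixed point is a zero of $g$, and so equals $\beta_0$. In both cases, Step 3 of Algorithm 2 ends with error $O_p(\sqrt{q/n_1})$.

By (A.14), the error after $j$ global steps is

$$O_p\left(\sqrt{q/n}+n_1^{-j/8}\sqrt{q/n_1}\right).$$

For $j=Q-1$ this is $O_p(\sqrt{q/n})$. One more step gives

$$|\hat\beta-\beta_0+H_0\hat g(\beta_0)|=O_p(n_1^{-1/8}\sqrt{q/n})=o_p(n^{-1/2}).$$

By C2, the difference between $\hat g(\beta_0)$ and the average in (4.1) has mean of norm $O(h^2)$ and total variance $O(qh/n)$. It is therefore $o_p(n^{-1/2})$, which proves (4.1).

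The vectors $H_0Z_i\{I(\varepsilon_i\le0)-\tau\}$ have covariance $\tau(1-\tau)(D_0^\top\Omega^{-1}D_0)^{-1}$. Its eigenvalues are bounded above and below, and the one-dimensional projections have bounded third moments. The rate follows, and Lyapunov's theorem gives the normal limit. □

**Proof of Theorem 5.1.** Put $s=(1+|\beta|^2)^{1/2}$ and $u=\Phi'(1/s)/s$. We have $P(Y\le X^\top\beta)=\Phi(-1/s)$, and Gaussian integration by parts gives

$$E[X\,I(Y\le X^\top\beta)]=u\beta,\qquad E[(XX^\top-I)\,I(Y\le X^\top\beta)]=us^{-2}\beta\beta^\top. \tag{A.15}$$

(i) The construction is suggested by the tests for stabilizer states of Gross et al. (2021). Index the coordinates by the group $\mathbb F_2^d$. Let $\mathcal L$ be the space of symmetric matrices with $B_{x,y}=B_{x,x+y}$ for all $x,y$. Let $\mathcal Q$ be the projection onto the orthogonal complement of $\mathcal L$ within the symmetric matrices. In orthonormal coordinates, set

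$$Z=\left(1,\ \mathcal Q(XX^\top-I)/\sqrt2\right).$$

Then $E(ZZ^\top)=I$, and Gaussian hypercontractivity gives the stated moment bound. By (A.15),

$$g(\beta)=\left(\Phi(-1/s)-\tau,\ \ us^{-2}\mathcal Q(\beta\beta^\top)/\sqrt2\right).$$

Let $\beta$ be the indicator of a subgroup $A$, scaled to have norm one. Then $\beta\beta^\top\in\mathcal L$, so $g(\beta)=0$. There are at least $2^{\lfloor d^2/4\rfloor}$ subgroups, namely the graphs of the linear maps from $\mathbb F_2^{\lfloor d/2\rfloor}$ to $\mathbb F_2^{\lceil d/2\rceil}$.

At such a root, the two components of $D(\beta)\Delta$ are nonzero absolute constants times $\beta^\top\Delta$ and $\mathcal QB$, where $B=\beta\Delta^\top+\Delta\beta^\top$. Let $\Pi_2$ average over the cosets of $A$, and let $\Pi_3$ restrict to $A$. These projectors commute, and their product is $\beta\beta^\top$. The map $B\mapsto(B_{x,y}-B_{x,x+y})_{x,y}$ vanishes on $\mathcal L$ and has norm at most two. Summing separately over $x\in A$ and $x\notin A$, we obtain

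$$4|\mathcal QB|^2\ge\sum_{x,y}(B_{x,y}-B_{x,x+y})^2=2|\Pi_2^\perp\Delta|^2+2|\Pi_3^\perp\Delta|^2\ge2|\Delta-\beta\beta^\top\Delta|^2.$$

Hence $|D(\beta)\Delta|\ge\kappa_0|\Delta|$.

(ii) Take $Z_i=X_i^2-1-cX_i$ with $c=2/(5\sqrt j)$. Hypercontractivity gives C3(a), and (A.15) gives

$$g_i(\beta)=u\beta_i(\beta_i/s^2-c).$$

Every vector with $j$ entries equal to $1/(2\sqrt j)$ and the other entries zero is a root. The Jacobian there is block diagonal. It equals $-cuI$ off the support and $cu(I-\tfrac85\beta\beta^\top)$ on the support. Since $|\beta|^2=1/4$, its smallest singular value is $3cu/5\ge\kappa_0/\sqrt j$. □
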